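# Explaining Noise Through Inverse Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse multiobjective optimization reads the spread of observed decisions as differing preferences over a few shared convex objectives. We ask what it takes for such a model to explain noise as well. Two strongly convex objectives can make any finite set of decisions efficient, so the meaningful quantity is the least condition number at which this is possible. For $N$ noisy decisions in any dimension $n\ge2$, we prove matching upper and lower bounds of order $N^3/\log^2N$. For $p$ objectives and a tolerance $\varepsilon\ge N^{-1/(p-1)}$, we determine the least condition number up to logarithmic factors. When $n\ge2(p-1)$, we also show that the least risk attainable with condition number $\kappa$ is of order $\kappa^{-(p-1)/(n-p+1)}$. The lower bounds hold even when the convex feasible set is learned from the data.

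*Key words:* inverse optimization; efficient set; condition number; convex interpolation; overfitting

## 1. Introduction

The decisions of a population rarely coincide, and an analyst has to judge how much of their spread reflects preferences and how much is noise. Dong and Zeng (2018) proposed inverse multiobjective optimization (IMOP) for this purpose. All decision makers share convex objectives $f_1,\dots,f_p$ and a feasible set, but each weighs the objectives differently. Given decisions $y_1,\dots,y_N$, the analyst seeks a problem whose efficient set $X_E$ minimizes the empirical risk

$$M^N=\frac1N\sum_{j=1}^N\operatorname{dist}(y_j,X_E)^2 .$$

What the efficient set reaches is interpreted as preference, and the residual as noise.

A good fit is informative only if the model could have failed to fit. We therefore ask: *how ill-conditioned must the objectives be before the noise itself becomes efficient?*

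As an example, write $x=(t,s)\in\mathbb R\times\mathbb R^{n-1}$ and take the objectives $(t-1)^2$ and $(t+1)^2$. Every point with $|t|\le1$ is efficient. These objectives are not strongly convex, but they can be made so without losing any of finitely many points with distinct $t$-coordinates. The price is a condition number of order $u^{-2}$, where $u$ is the smallest gap between those coordinates. For $N$ random points the smallest gap is about $N^{-2}$, which costs $N^4$. The typical gap $N^{-1}$ suggests that a better construction might cost only $N^2$. We show that the true cost is $N^3/\log^2N$.

### 1.1 Literature Review

Related work falls into three groups.

The first infers multiobjective problems from decisions. Dong and Zeng (2018) prove consistency and a generalization bound over a fixed compact parameter set. They also observe that their model with sampled weights is a constrained form of K-means clustering. Online and distributionally robust versions followed (Dong et al. 2020, Dong and Zeng 2020). Closest to our question, Gebken and Peitz (2021) make prescribed points Pareto critical, with prescribed multipliers, by solving a linear system for basis coefficients. A nonzero solution exists once there are more than $nN$ coefficients. Their objectives need not be convex, and their conditioning is not controlled.

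The second group is revealed preference theory. Afriat (1967) characterizes rationalizable data by finitely many inequalities, and Chambers and Echenique (2025) ask when an allocation can be efficient given past choices. The idea of measuring the strength of a rationality hypothesis against random behavior is taken from Bronars (1987).

The third group concerns geometry and interpolation. Hamada et al. (2020) describe the topology of efficient sets of strongly convex problems. Roy et al. (2023) bound the diameter of the efficient set, and the Lipschitz constant of its parametrization by weights, in terms of the condition number. Size estimates of this kind do not explain our first theorem, whose order is the same in every dimension. We use the interpolation theorem of Taylor et al. (2017) and a packing argument going back to Dudley (1974) and Bronshteyn and Ivanov (1975). The principle that level sets can turn if the gradient grows fast enough is classical in convexification (Kannai 1977). In spirit, our question resembles that of Bubeck and Sellke (2021) on the Lipschitz constant needed to fit noisy labels.

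We know of no earlier determination of the condition number needed to make noisy decisions efficient.

### 1.2 Contributions

(i) *A sharp law for two objectives.* Making $N$ noisy decisions efficient requires a condition number of order $N^3/\log^2N$, and this order suffices (Theorem 1).

(ii) *The trade-off between tolerance and conditioning for any number of objectives.* We determine it up to logarithmic factors for $\varepsilon\ge N^{-1/(p-1)}$. Its form changes at $n=2(p-1)$ (Theorem 2).

(iii) *A floor on the risk.* For $n\ge2(p-1)$ we find, up to constants, the least risk attainable with a given condition number (Theorem 3).

For exact explanation with $3\le p\le n$ objectives, we prove only that the exponent of $N$ lies between $2/(p-1)$ and $2/(p-2)$.

### 1.3 Organization

Section 2 defines the cost of an explanation and collects tools. Section 3 treats two objectives, Section 4 treats any number, and Section 5 concludes. The lemmas are proved in the Appendix.

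### 1.4 Notation

We write $[N]=\{1,\dots,N\}$, $B_r$ for the closed Euclidean ball of radius $r$ about the origin, and $\mathscr W_p$ for the simplex of weights $w=(w^1,\dots,w^p)$. We put

$$D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle .$$

Positive constants $c,C$ depend only on $n$, $p$ and the data distribution, and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We always assume that $N$ is large.

## 2. The Cost of Explaining Decisions by Multiple Objectives

### 2.1 Decision Making Problem and Its Condition Number

Let $n,p\ge2$, and let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. The decision making problem is

$$\min\ \{f_1(x),\dots,f_p(x)\}\quad\text{s.t. }x\in X.\tag{DMP}$$

A feasible point is *efficient* if no other feasible point is at least as good in every objective and better in one.

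A $\lambda$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient has *condition number* at most $L/\lambda$. Rescaling an objective does not change the efficient set. We may therefore work with the class $\mathcal F_\kappa$ of $(1/\kappa)$-strongly convex functions with $1$-Lipschitz gradient.

Let $f_w=\sum_iw^if_i$, and let $S(w)$ be its minimizer over $X$. Then $X_E=\{S(w):w\in\mathscr W_p\}$ (Dong and Zeng 2018, Section 2.1). In particular, an interior point $x$ of $X$ is efficient exactly when $\nabla f_w(x)=0$ for some $w\in\mathscr W_p$.

**Definition 1 (Cost of explanation).** For a finite set $Y\subset\mathbb R^n$ and $\varepsilon\ge0$, let $\kappa_p(Y,\varepsilon)$ be the infimum of all $\kappa$ for which some DMP with $p$ objectives in $\mathcal F_\kappa$ has an efficient point within distance $\varepsilon$ of each $y\in Y$. Given such a DMP, we fix one such point for each $y$ and call it the *fitted point* of $y$.

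Thus $\kappa_p(Y,0)$ is the cost of achieving $M^N=0$. The feasible set may depend on $Y$, but our constructions work for every $X$ that contains the fitted points.

**Assumption 1.** The observations $Y_N=\{y_1,\dots,y_N\}$ are independent with a common density. This density is bounded, has bounded support, and is bounded away from zero on some ball.

This covers uniform noise on a cube. It also covers efficient decisions perturbed by uniform or truncated normal errors, as in the quadratic experiments of Dong and Zeng (2018).

A similarity of $\mathbb R^n$ preserves condition numbers and changes $\varepsilon$ by a constant factor. We say that the data are in *standard position* if the density is bounded away from zero on $B_{100}$.

### 2.2 Interpolation and Geometry of Efficient Sets

The first two lemmas construct objectives.

**Lemma 1 (Interpolation).** *Let $0<\delta\le1\le A$. Suppose that finitely many triples $(x_j,\phi_j,\xi_j)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy, for all $j,l$,*

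$$\Delta_{lj}:=\phi_l-\phi_j-\langle\xi_j,x_l-x_j\rangle\ \ge\ A^{-1}\big(\|\xi_l-\xi_j\|^2+\delta^2\|x_l-x_j\|^2\big).\tag{1}$$

*Then some $f$ with condition number at most $3A^2/\delta^2$ satisfies $f(x_j)=\phi_j$ and $\nabla f(x_j)=\xi_j$ for all $j$.*

**Lemma 2 (Lipschitz graphs).** *Let $\Lambda\ge1$, and let $Z$ be a finite set of points $(t_j,s_j)\in\mathbb R^{p-1}\times\mathbb R^{n-p+1}$ with $\|s_l-s_j\|\le\Lambda\|t_l-t_j\|$ for all $j,l$. Then $\kappa_p(Z,0)\le C\Lambda^2$.*

The next two supply obstructions.

**Lemma 3 (Cone condition).** *Let the objectives lie in $\mathcal F_\kappa$, and let $x$ and $x'=S(w)$ be efficient points interior to $X$. Let $P$ be the orthogonal projection onto a subspace containing every $\nabla f_i(x)$. Then*

$$\|\nabla f_w(x)\|^2,\qquad D_{f_w}(x',x),\qquad \kappa^{-1}\|x'-x\|^2$$

*are all at most $\|P(x'-x)\|^2$.*

**Lemma 4 (No large empty sets).** *Suppose Assumption 1 holds in standard position. There is a constant $C$ such that, w.h.p., $Y_N$ meets every subset of $B_{100}$ that has volume at least $C\log N/N$ and is defined by at most four polynomial inequalities of degree at most two.*

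Without a bound on the condition number, efficiency imposes no restriction at all.

**Proposition 1.** *Let $x_1,\dots,x_K\in X$ be distinct, and let $w_1,\dots,w_K\in\mathscr W_2$ be distinct. After relabeling the points, there are two objectives with finite condition numbers such that $S(w_j)=x_j$ for all $j$.*

*Proof.* Choose a coordinate $t$ that takes distinct values at the points. Label so that both $t_j$ and $w_j^1$ increase, and take a strictly convex differentiable $\phi$ with $\phi'(t_j)=w_j^1$. The triples $(x_j,\phi(t_j),(w_j^1,0))$ have $\Delta_{lj}>0$ for $l\ne j$, so (1) holds for some $A$. Let $f_2$ be their interpolant and put $f_1=f_2-t$. Then $\nabla f_{w_j}(x_j)=0$. ∎

Consequently, IMOP with $K$ sampled weights, taken over all smooth strongly convex pairs of objectives, has the same optimal value as K-means clustering.

## 3. Exact Explanation with Two Objectives

We write $f,g$ for the two objectives. At an interior efficient point their gradients point in opposite directions. The issue is how far this common line can turn from one observation to another.

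### 3.1 Upper Bound

Rescale so that the support lies in $B_{1/2}$, and write $y_j=(t_j,s_j)\in\mathbb R\times\mathbb R^{n-1}$. We replace the direction $(1,0)$ of the introductory example by $(1,\beta_j)$. The small tilts $\beta_j$ separate observations with nearly equal $t$-coordinates, and they change only across unusually long gaps.

**Lemma 5 (Tilts).** *Under Assumption 1 there are constants $\sigma,C_0>0$ with the following property. Fix $\theta\in(0,1]$ and put*

$$\gamma=\frac{\sigma\log N}{10N},\qquad\delta=\frac{\sigma\theta\log N}{N^{3/2}} .$$

*W.h.p. there are $\beta_j\in\mathbb R^{n-1}$ with $\|\beta_j\|\le C_0\delta$ such that the numbers $\tau_j=t_j+\langle\beta_j,s_j\rangle$ satisfy:*

*(a) $|\tau_l-\tau_j|\ge\delta\|y_l-y_j\|$ for all $j,l$.*

*(b) At most $2N^{3/5}$ gaps between consecutive values of $\tau$ are shorter than $\sigma N^{-7/5}/2$.*

*(c) One can mark at most $4\theta\sqrt N\log N$ gaps, each of length at least $3\gamma/4$, so that a marked gap lies between $\tau_j$ and $\tau_l$ whenever $\beta_j\ne\beta_l$.*

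**Proposition 2.** *Under Assumption 1, w.h.p. $\kappa_2(Y_N,0)\le CN^3/\log^2N$.*

*Proof.* Apply Lemma 5 with $640C_0\theta^2\le1/20$. Define two step functions on $[\min_j\tau_j,\max_j\tau_j]$:

- On a gap of length $u$, let $q_1=\min\{1,\delta^2/u^2\}$.
- On the central interval of length $\gamma/4$ in each marked gap, let $q_2=64C_0\delta/\gamma^2$. Elsewhere let $q_2=0$.

A gap of length $u$ contributes $\min\{u,\delta^2/u\}\le\delta$ to $\int q_1$. Each marked gap contributes $\alpha=16C_0\delta/\gamma=160C_0\theta/\sqrt N$ to $\int q_2$. By (b) and (c),

$$\int q_1\le2N^{3/5}\delta+\frac{2N^{12/5}\delta^2}{\sigma}\le CN^{-3/5}\log^2N,\qquad\int q_2\le\frac{\log N}{20}.$$

Let $\phi$ solve $\phi''=q_1+q_2\phi'$, with $\phi'=\delta$ at the left endpoint. Then

$$0<\phi'\le\Big(\delta+\int q_1\Big)N^{1/20}\le CN^{-11/20}\log^2N .$$

Since $q_2\le C\sqrt N$, we have $\phi'\le1$ and $0\le\phi''\le2$.

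Fix $j\ne l$, and let $D=D_\phi(\tau_l,\tau_j)$. This is the integral of $|\phi'-\phi'(\tau_j)|$ over the interval between $\tau_j$ and $\tau_l$. We claim that

$$D\ge\tfrac14\big(\phi'(\tau_l)-\phi'(\tau_j)\big)^2,\qquad D\ge\tfrac12\delta^2\|y_l-y_j\|^2,\qquad D\ge\phi'(\tau_j)\|\beta_l-\beta_j\|.\tag{2}$$

The first bound follows from $0\le\phi''\le2$.

For the second, every gap in the interval has length at most $|\tau_l-\tau_j|$. Hence $\phi''\ge\min\{1,\delta^2/(\tau_l-\tau_j)^2\}$ there, and $D\ge\frac12\min\{(\tau_l-\tau_j)^2,\delta^2\}$. Now use (a) and $\|y_l-y_j\|\le1$.

For the third, suppose $\beta_l\ne\beta_j$, so that the interval contains a marked gap. Across its central part, $\phi'$ grows by a factor of at least $e^\alpha$. Beyond that part, as seen from $\tau_j$, there remains a length of at least $\gamma/4$. Therefore

$$D\ge\frac\gamma4(1-e^{-\alpha})\phi'(\tau_j)\ge\frac{\gamma\alpha}8\phi'(\tau_j)=2C_0\delta\,\phi'(\tau_j),$$

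which proves (2).

At $y_j$, prescribe the value $\phi(\tau_j)$ and the gradient $\xi_j=\phi'(\tau_j)(1,\beta_j)$. Since $\|s_l\|\le1/2$, (2) gives

$$\Delta_{lj}=D+\phi'(\tau_j)\langle\beta_l-\beta_j,s_l\rangle\ge D/2 .$$

Moreover, $\|\xi_l-\xi_j\|\le2|\phi'(\tau_l)-\phi'(\tau_j)|+\phi'(\tau_j)\|\beta_l-\beta_j\|$. The last term is at most $\min\{1,D\}$, so $\|\xi_l-\xi_j\|^2\le CD$. Thus (1) holds with a constant $A$. Lemma 1 yields $f$ with condition number at most $C/\delta^2$ whose gradient at $y_j$ is a positive multiple of $(1,\beta_j)$.

Properties (a)–(c) are preserved by the reflection $x\mapsto-x$. Applying the construction to the reflected data and reflecting back gives $g$, whose gradient at $y_j$ is a negative multiple of $(1,\beta_j)$. Every $y_j$ is then efficient. ∎

### 3.2 Lower Bound

Let $x$ be an interior efficient point at which neither gradient vanishes, and put

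$$\omega(x)=\log\frac{\|\nabla f(x)\|}{\|\nabla g(x)\|}.$$

This is the logarithm of the weight ratio of a decision maker who chooses $x$.

**Lemma 6 (Two efficient points).** *For two distinct such points $x,x'$, let $d=\langle\nabla f(x),x'-x\rangle$. Then $d$, $f(x')-f(x)$ and $\omega(x')-\omega(x)$ are nonzero and have the same sign. Furthermore,*

$$D_f(x',x)\le\big(e^{\omega(x')-\omega(x)}-1\big)d .$$

For the rest of this section, with $C_1$ a sufficiently large constant, put

$$c_0=10^{-4},\qquad\eta=\frac{C_1\log N}N,\qquad h=\frac{c_0}{200\log N},\qquad J=\lfloor\sqrt N\rfloor,\qquad\ell=\frac h{4J}.$$

Note that $\eta=o(\ell)$ and that $N\eta h$ is constant.

We shall find a slab of thickness comparable to $h$ on which the gradient direction has total variation at most $\eta$. The next lemma says that so little turning cannot separate all the observations.

**Lemma 7 (Unavoidable pairs).** *Suppose Assumption 1 holds in standard position. There is a constant $C$ such that, w.h.p., the following holds simultaneously for all $x_0\in B_{50}$, all unit vectors $\nu$, all $G\subseteq[J]$ with $|G|\ge J/2$, and all $v_1,\dots,v_J\in\mathbb R^n$ with*

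$$\max_b\|v_b-\nu\|\le\eta,\qquad\sum_{b<J}\|v_{b+1}-v_b\|\le\eta .$$

*For some $b\in G$, the set*

$$\big\{z:\ \|z-x_0\|\le1,\ \ (b+\tfrac15)\ell\le\langle\nu,z-x_0\rangle\le(b+\tfrac45)\ell\big\}$$

*contains observations $y,y'$ with $\|y-y'\|\ge3/4$ and $|\langle v_b,y-y'\rangle|\le C\eta/J$.*

**Proposition 3.** *Under Assumption 1, w.h.p., for all $0\le\varepsilon\le1/N$,*

$$\kappa_2(Y_N,\varepsilon)\ge c\,\big(\varepsilon+N^{-3/2}\log N\big)^{-2}.$$

*Proof.* Pass to standard position, so that now $\varepsilon\le C/N$, and work on the events of Lemmas 4 and 7. Suppose that $f,g\in\mathcal F_\kappa$ and $X$ explain the data within $\varepsilon$. We may assume $\kappa\le N^3$.

Among three disjoint balls of radius $19$ with centers in $B_{40}$, one contains the unconstrained minimizer of neither $f$ nor $g$. Translate its center to the origin.

For every $z\in B_{16}$ and every unit vector $\nu$,

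$$z\in\operatorname{conv}\{\text{fitted points }x:\ \|x-z\|\le1,\ |\langle\nu,x-z\rangle|\le\eta\}.\tag{3}$$

Indeed, let $e$ be a unit vector and $z'=z+\varepsilon e$. For large $C_1$, Lemma 4 gives an observation $y$ with

$$\|y-z'\|\le\tfrac12,\qquad|\langle\nu,y-z'\rangle|\le\tfrac\eta2,\qquad\langle e,y-z'\rangle\ge0 .$$

Its fitted point $x$ belongs to the set in (3) and satisfies $\langle e,x-z\rangle\ge0$. So no hyperplane strictly separates $z$ from that set.

In particular, $B_{16}\subseteq X$. Let $Z$ be the set of fitted points in $B_{15}$. Lemma 6 applies to them. On $B_{15}$, each gradient norm is at least $4/\kappa$ and varies by at most $30$. Hence the values of $\omega$ on $Z$ lie in an interval of length $2\log(1+8\kappa)\le7\log N$.

*Step 1: A slab on which the weights change little.* For $x\in Z$, let $\nu(x)=\nabla f(x)/\|\nabla f(x)\|$. We claim that some $x\in Z\cap B_1$ satisfies

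$$\omega(x^*)\le\omega(x)+c_0\quad\text{for all }x^*\in Z\cap B_6\text{ with }\langle\nu(x),x^*-x\rangle\le h.\tag{4}$$

Suppose (4) fails at $x$, with witness $x^*$. By Lemma 4, some $x'\in Z$ lies within $h$ of $x+7h\nu(x)$. The point $q=(4x^*-x')/3$ lies in $B_9$, and

$$\langle\nu(x),q-x\rangle\le-2h/3<-\eta .$$

By (3) and Lemma 6, $q$ is a convex combination of points at which $f$ is less than $f(x)$. Thus $f(q)<f(x)<f(x^*)$. Since $x^*=\frac34q+\frac14x'$, convexity gives $f(x')>f(x^*)$. By Lemma 6 again,

$$\omega(x')>\omega(x)+c_0,\qquad\|x'-x\|\le8h .$$

Start from a point of $Z\cap B_{1/2}$ and repeat this move while (4) fails. There can be at most $7\log N/c_0$ moves, of total length less than $1/2$. The process therefore stays in $B_1$ and stops at a point $x_0$ satisfying (4).

*Step 2: Turning is controlled by the change of weights.* Put $\nu=\nu(x_0)$ and $t(z)=\langle\nu,z-x_0\rangle$. Wherever $\langle\nu,\nabla f(z)\rangle>0$, define

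$$v(z)=\frac{\nabla f(z)}{\langle\nu,\nabla f(z)\rangle}.$$

For $r\le h$, let

$$\bar\omega(r)=\max\{\omega(x):x\in Z\cap B_6,\ t(x)\le\max(r,0)\}.$$

This function is nondecreasing. By Lemma 6 it equals $\omega(x_0)$ for $r\le0$, and by (4) its total increase is at most $c_0$.

Let $x\in Z\cap B_3$ satisfy

$$r:=t(x)\in[0,h-15\eta],\qquad a:=\langle\nu,\nabla f(x)\rangle>0,\qquad\|v(x)-\nu\|\le\eta/9 .$$

Put $\Omega=\bar\omega(r+15\eta)-\bar\omega(r-2\eta)$. We show that $v(z)$ is defined and that

$$\|v(z)-v(x)\|\le72\eta\Omega\qquad\text{for all }z\in B_3\text{ with }4\eta\le t(z)-r\le13\eta.\tag{5}$$

For $x'\in Z\cap B_6$ we have $\|x'-x\|\le9$, so

$$\big|\langle\nabla f(x),x'-x\rangle-a(t(x')-r)\big|\le a\eta .$$

By Lemma 6, such points with $t(x')\le r-2\eta$ have $\omega(x')<\omega(x)$. Also $\omega(x)\ge\omega(x_0)$, because $r\ge0$. Thus $\omega(x)\ge\bar\omega(r-2\eta)$.

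If instead $2\eta\le t(x')-r\le15\eta$, then $0<\omega(x')-\omega(x)\le\Omega$. Lemma 6 gives

$$D_f(x',x)\le16a\eta(e^\Omega-1)\le32a\eta\Omega .$$

The function $D_f(\cdot,x)$ is convex. By (3), it obeys the same bound at every $z\in B_5$ with $3\eta\le t(z)-r\le14\eta$.

Since this function is also nonnegative,

$$\langle\nabla f(z)-\nabla f(x),e\rangle\le D_f(z+e,x)\qquad\text{for all }z,e .$$

For $z$ as in (5), take first $e=\pm\eta\nu$, and then unit vectors $e\perp\nu$. The component of $\nabla f(z)-\nabla f(x)$ along $\nu$ has size at most $32a\Omega\le a/2$. Its orthogonal component has norm at most $32a\eta\Omega$. Hence

$$\|v(z)-v(x)\|\le\frac{32a\eta\Omega+32a\Omega\cdot\eta/9}{a/2}\le72\eta\Omega ,$$

which is (5).

*Step 3: The total turning is at most $\eta$.* For $1\le i\le1+h/(14\eta)$, use (3) to choose $x_i\in Z\cap B_3$ with $|t(x_i)-7i\eta|\le\eta$. For $0\le i\le h/(14\eta)$, put

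$$R_i=\{z\in B_3:(7i+5)\eta\le t(z)\le(7i+12)\eta\},\qquad\Omega_i=\bar\omega((7i+16)\eta)-\bar\omega((7i-3)\eta).$$

Then $x_{i+1}\in R_i$. The intervals defining the $\Omega_i$ cover each point at most three times, so $\sum_i\Omega_i\le3c_0$.

Starting from $v(x_0)=\nu$, apply (5) successively at $x_0,x_1,\dots$. The hypothesis $\|v(x_i)-\nu\|\le\eta/9$ persists because $216c_0<1/9$. We obtain

$$\|v(z)-v(x_i)\|\le72\eta\Omega_i\quad\text{and}\quad\|v(z)-\nu\|\le\eta/9\qquad(z\in R_i).$$

For $b\in[J]$, let $o_b$ be the diameter of the set of values of $v$ on the block

$$\{z\in B_3:b\ell\le t(z)\le(b+1)\ell\}.$$

The sets $R_i$ cover the blocks, and each $R_i$ meets at most two of them. Moreover, $o_b$ is at most twice the sum of $72\eta\Omega_i$ over the sets $R_i$ meeting block $b$. Therefore

$$\sum_bo_b\le864c_0\eta\le\eta .$$

*Step 4: A pair that is barely separated.* Let $v_b=v(x_0+b\ell\nu)$ and $G=\{b:o_b\le2\eta/J\}$. Then $\|v_{b+1}-v_b\|\le o_b$ and $|G|\ge J/2$, so Lemma 7 applies. The fitted points $x,x'$ of the resulting pair lie in a block $b\in G$. They satisfy

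$$\|x'-x\|\ge\tfrac12,\qquad|\langle v(x),x'-x\rangle|\le C(\eta/J+\varepsilon).$$

Both gradients at $x$ are multiples of $v(x)$, and $\|v(x)\|\ge1$. Lemma 3 gives $\kappa^{-1/2}\le C(\eta/J+\varepsilon)$, as required. ∎

Propositions 2 and 3 together prove our main result.

**Theorem 1 (Cost of two objectives).** *Suppose Assumption 1 holds, with $n\ge2$. Then w.h.p.*

$$c\,\frac{N^3}{\log^2N}\ \le\ \kappa_2(Y_N,0)\ \le\ C\,\frac{N^3}{\log^2N}.$$

*The same bounds hold for $\kappa_2(Y_N,\varepsilon)$ whenever $\varepsilon\le N^{-3/2}\log N$.*

**Remark 1.** (i) Consider the hypothesis that all decisions are efficient for two objectives of condition number at most $\kappa$. For large $\kappa$, noise refutes it at a sample size of order $\kappa^{1/3}\log^{2/3}\kappa$.

(ii) The two logarithms have different sources. The widest empty slabs have thickness of order $\log N/N$, and the weight ratio can double on the order of $\log N$ times. Their product $\log^2N/N$ is the turning available to the construction. Separating about $N^2\delta$ pairs by $\delta$ each uses $N^2\delta^2$ of it.

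## 4. Explanation with Any Number of Objectives

If $p>n$, then $\kappa_p(Y,0)=1$. Indeed, take $f_i(x)=\frac12\|x-a_i\|^2$ with $Y\subseteq\operatorname{conv}\{a_i\}$. Throughout this section we therefore assume $2\le p\le n$ and put

$$m=p-1,\qquad k=n-m .$$

**Lemma 8 (Packing).** *Let $0<a\le A$. Suppose that $z_1,\dots,z_I$ and $w_1,\dots,w_I$ in $\mathbb R^p$ satisfy $a\le\langle w_j,z_l-z_j\rangle\le A$ whenever $l\ne j$. Then $I\le C(A/a)^{m/2}$.*

### 4.1 Explanation Within a Tolerance

**Theorem 2 (Tolerance and conditioning).** *Suppose Assumption 1 holds, and let $\varepsilon=\varepsilon_N\in[N^{-1/m},1]$. Put*

$$\Phi=\begin{cases}\varepsilon^{-2},&k\le m,\\[2pt]\min\big\{\varepsilon^{-2k/m},\ N^{2/m-2/k}\,\varepsilon^{-2m/k}\big\},&k>m.\end{cases}$$

*Then w.h.p. $\Phi/\log^CN\le\kappa_p(Y_N,\varepsilon)\le\Phi\log^CN$.*

*Proof.* Let $\rho=\max\{\varepsilon,(N\varepsilon^m)^{-1/k}\}$. When $k>m$, we have $\sqrt\Phi=\rho^{1-k/m}/\varepsilon$. Constant changes of $\varepsilon$ affect the estimates below only by constant factors.

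*Upper bound.* Rescale so that the support lies in $[0,1]^m\times[0,1]^k$, with coordinates $(t,s)$. Partition the $t$-space into cubes of side $\varepsilon$, and call the set above such a cube a column.

Suppose that, for some $R\ge1$, the $s$-values in each column admit a map $\iota$ into $[0,R]^m$ with

$$\|\iota(s)-\iota(s')\|_\infty\ge\|s-s'\|_\infty.\tag{6}$$

Move $(t,s)$ to $(t_0+\varepsilon\iota(s)/(2R),\,s)$, where $t_0$ is the lower corner of its cube. Each point moves by at most $C\varepsilon$, and points of different columns end up at least $\varepsilon/2$ apart in $t$. By Lemma 2, the moved points are efficient at cost $CR^2/\varepsilon^2$.

If $k\le m$, take $\iota(s)=(s,0)$ and $R=1$.

If $k>m$, partition $[0,1]^k$ at level $j$ into cubes of side $2^{-mj}$. Let $H$ be the first level at which the side is at most $\rho$. We may assume that, within each column, every level-$H$ cube contains at most $Q$ distinct $s$-values, where $Q$ is as follows.

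- If $\rho=\varepsilon$, first move each $s$ to the center of its cube and take $Q=1$.
- Otherwise, there are at most $CN$ pairs of a column and a level-$H$ cube, each of probability at most $C/N$. A union bound shows that $Q=\lceil\log N\rceil$ works w.h.p.

Build $\iota$ from level $H$ upward. The values in a level-$H$ cube can be placed along a line with spacing $2^{-mH}$, inside a cube of side $R_H=Q2^{-mH}$. A level-$j$ cube has $2^{mk}$ children. Arrange their images in an $m$-dimensional array with $2^k$ per side, leaving gaps of width $2^{-mj}$. This preserves (6) and uses a cube of side $R_j=2^k(R_{j+1}+2^{-mj})$. Since $k>m$,

$$R_0\le CQ2^{(k-m)H}\le CQ\rho^{1-k/m}.$$

Taking $R=R_0$ proves the upper bound.

*Lower bound.* Work in standard position, on the event of Lemma 4, with an explanation of condition number $\kappa$. We may assume $\kappa\le N^3$. We may also assume $\varepsilon\le\log^{-3}N$, since otherwise $\kappa\ge1$ suffices.

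Every unit ball centered in $B_{99}$ contains a fitted point. Hence $B_{10}\subseteq X$, and there is a fitted point $x\in B_1$. The gradients at $x$ are linearly dependent, so they lie in an $m$-dimensional subspace $T$. Let $P$ be the projection onto $T$.

By Lemma 4, some observation $y$ has $2\le\|y-x\|\le3$ and $\|P(y-x)\|\le C(\log N/N)^{1/m}$. Applying Lemma 3 to its fitted point gives

$$\kappa\ge c\,\big(\varepsilon+(\log N/N)^{1/m}\big)^{-2}.\tag{7}$$

This proves the bound if $k\le m$ or if $\rho\ge\log^{-(p+3)}N$.

In the remaining case, put $\rho'=\rho\log^2N$. Choose at least $c(\rho')^{-k}$ points $z_j\in T^\perp$ with $2\le\|z_j\|\le3$ and mutual distances at least $5\rho'$. Each set

$$\{z:\ \|P(z-x)\|\le\varepsilon,\ \|z-x-P(z-x)-z_j\|\le\rho'\}$$

has volume at least $c\log^2N/N$, and so contains an observation. The corresponding fitted points $x_j=S(w_j)$ are $\rho'$-separated and satisfy

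$$\|P(x_j-x)\|\le2\varepsilon,\qquad1\le\|x_j-x\|\le4 .$$

All the numbers $D_{f_i}(x_j,x)$ lie in $[1/(2\kappa),8]$. Sort them into dyadic intervals. We can then retain at least $c(\rho')^{-k}/\log^pN\ge2$ indices such that

$$D_{f_i}(x_l,x)\le2D_{f_i}(x_j,x)$$

for every $i$ and all retained $j,l$. For retained $l\ne j$, strong convexity and Lemma 3 give

$$\begin{aligned}\frac{(\rho')^2}{2\kappa}&\le f_{w_j}(x_l)-f_{w_j}(x_j)\\&=\langle\nabla f_{w_j}(x),x_l-x_j\rangle+D_{f_{w_j}}(x_l,x)-D_{f_{w_j}}(x_j,x)\\&\le8\varepsilon^2+4\varepsilon^2 .\end{aligned}$$

Apply Lemma 8 to the objective vectors $(f_1(x_j),\dots,f_p(x_j))$. It yields

$$(\rho')^{-k}/\log^pN\le C\big(\sqrt\kappa\,\varepsilon/\rho'\big)^m ,$$

which rearranges to the lower bound. ∎

**Remark 2.** For $p=2$ and $0<\varepsilon\le1/N$, w.h.p. no column holds more than $\lceil\log N\rceil$ observations. The construction with $H=0$ then costs $C\varepsilon^{-2}\log^2N$. By Propositions 2 and 3, the cost in this range is $\min\{\varepsilon^{-2},N^3\}$ up to logarithmic factors. For two objectives, every tolerance is thus covered.

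### 4.2 The Least Attainable Risk

The risk of a DMP is $M=\mathbb E\operatorname{dist}(y,X_E)^2$, where $y$ is a fresh observation.

**Theorem 3 (Risk floor).** *Suppose Assumption 1 holds and $n\ge2(p-1)$. For every $\kappa\ge1$, the infimum of $M$ over all DMPs with $p$ objectives in $\mathcal F_\kappa$ lies between $c\kappa^{-m/k}$ and $C\kappa^{-m/k}$.*

*Proof.* For the upper bound, apply the construction of Theorem 2 to a finite $\varepsilon$-net of the support, with $\rho=\varepsilon$ and $Q=1$. It gives risk at most $C\varepsilon^2$ with condition number at most $C\varepsilon^{-2k/m}$. This handles large $\kappa$. For bounded $\kappa$, take every objective to be $\frac12\|x\|^2$.

For the lower bound, rescale the support into $B_1$ and let $\varepsilon\le1$. Take a maximal $\varepsilon$-separated set of interior efficient points $x_j=S(w_j)$ in $B_2$. For $l\ne j$,

$$\varepsilon^2/(2\kappa)\le f_{w_j}(x_l)-f_{w_j}(x_j)\le8 .$$

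By Lemma 8, this set has at most $C\kappa^{m/2}\varepsilon^{-m}$ elements. So $y$ is within $\varepsilon$ of an interior efficient point with probability at most $C\kappa^{m/2}\varepsilon^k$.

The points of $B_1$ within $\varepsilon$ of the boundary of a convex set have volume at most $C\varepsilon$. For $\varepsilon=c\kappa^{-m/(2k)}$, it follows that $\operatorname{dist}(y,X_E)\ge\varepsilon$ with probability at least $1/2$. ∎

### 4.3 Exact Explanation with Three or More Objectives

With three or more objectives, one of them can be reserved for separating nearby observations.

**Proposition 4.** *Suppose Assumption 1 holds and $3\le p\le n$. Then w.h.p.*

$$c\,(N/\log N)^{2/(p-1)}\le\kappa_p(Y_N,0)\le C\,N^{2/(p-2)}\log^4N .$$

*Proof.* The derivation of (7) applies with $\varepsilon=0$ and gives the lower bound.

For the upper bound, rescale the support into $B_{1/2}$ and write $y_j=(t_j,s_j)$ with $t_j\in\mathbb R^{p-2}$. Join $j$ and $l$ when $\|t_j-t_l\|\le r:=cN^{-1/(p-2)}$. The expected number of trees on $Q+1$ vertices in this graph is at most

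$$\binom N{Q+1}(Q+1)^{Q-1}(Cr^{p-2})^Q\le eN(eCNr^{p-2})^Q .$$

For small $c$, every component therefore has at most $Q=\lceil\log N\rceil$ vertices w.h.p.

For each component, choose a unit vector $\nu$ such that $|\langle\nu,s_l-s_j\rangle|\ge c\|s_l-s_j\|/Q^2$ for all its pairs. A random unit vector has this property with positive probability, by a union bound. Let $\nu_j$ be the vector of the component containing $j$, and put $\tau_j=\langle\nu_j,s_j\rangle$ and $\gamma=r^2/12$. For each choice of sign, prescribe at $y_j$

$$\phi_j=\tfrac12\|t_j\|^2+\tfrac\gamma2(\tau_j\pm1)^2,\qquad\xi_j=\big(t_j,\ \gamma(\tau_j\pm1)\nu_j\big).$$

Within a component,

$$\Delta_{lj}=\tfrac12\|t_l-t_j\|^2+\tfrac\gamma2(\tau_l-\tau_j)^2 .$$

Between components, $\|t_l-t_j\|>r$, and so

$$\Delta_{lj}\ge\tfrac12\|t_l-t_j\|^2-3\gamma\ge\tfrac14\|t_l-t_j\|^2,\qquad\|\xi_l-\xi_j\|^2\le2\|t_l-t_j\|^2 .$$

In both cases (1) holds with $\delta=r/Q^2$ and a constant $A$. Let $F_+$ and $F_-$ be the two interpolants.

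Choose $a_1,\dots,a_{p-1}\in\mathbb R^{p-2}$ whose convex hull contains the ball of radius $2$. Take as objectives $F_-$ and the functions $F_+-\langle a_i,t\rangle$. At $y_j$, give the latter a total weight $\lambda=(1-\tau_j)/2\in[1/4,3/4]$. This cancels the $s$-component of the weighted gradient. Distribute that weight so that the weighted mean of the $a_i$ is $t_j/\lambda$. This cancels the $t$-component, so $y_j$ is efficient. ∎

In particular, the exponent $3$ of Theorem 1 does not generalize to $3/(p-1)$, which exceeds $2/(p-2)$ for $p\ge5$.

## 5. Conclusions

Strong convexity alone does not let inverse multiobjective optimization tell preferences from noise, but a bound on the condition number does. Two objectives absorb $N$ noisy decisions at a condition number of order $N^3/\log^2N$, and at no smaller order. For any number of objectives, Theorems 2 and 3 describe how the attainable fit improves as the condition number grows. The exponent for exact explanation with $3\le p\le n$ objectives remains open within the range of Proposition 4.

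## Appendix. Omitted Proofs

### A.1 Proof of Lemma 1

Corollary 1 of Taylor et al. (2017) states that finitely many triples are interpolated by a convex function with $L$-Lipschitz gradient if and only if $\Delta_{lj}\ge\|\xi_l-\xi_j\|^2/(2L)$ for all $j,l$.

Put $\lambda=\delta^2/A$, and subtract from the data the values and gradients of $\frac\lambda2\|x\|^2$. The new triples satisfy

$$\Delta'_{lj}\ge A^{-1}\big(\|\xi_l-\xi_j\|^2+\tfrac12\delta^2\|x_l-x_j\|^2\big),$$

$$\|\xi'_l-\xi'_j\|^2\le2\|\xi_l-\xi_j\|^2+2\delta^2\|x_l-x_j\|^2\le4A\Delta'_{lj}.$$

Interpolate them with $L=2A$ and add the quadratic back. The condition number is at most $(2A+\lambda)/\lambda\le3A^2/\delta^2$. ∎

### A.2 Proof of Lemma 2

The values $\frac12\|t_j\|^2$ and gradients $(t_j,0)$ satisfy (1) with $\delta=1/\Lambda$ and $A=6$. Let $F$ be their interpolant. Take $f_i=F-\langle a_i,t\rangle$, where the convex hull of $a_1,\dots,a_p$ contains every $t_j$. If $t_j=\sum_iw^ia_i$, then $\nabla f_w(t_j,s_j)=0$. ∎

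### A.3 Proof of Lemma 3

Let $\xi=\nabla f_w(x)$. Since $\nabla f_w(x')=0$ and $P\xi=\xi$,

$$U:=D_{f_w}(x',x)+D_{f_w}(x,x')=\langle\xi,x-x'\rangle\le\|\xi\|\,\|P(x'-x)\| .$$

The inequality quoted in A.1, used in both directions, gives $\|\xi\|^2\le U$. Hence $U\le\|P(x'-x)\|^2$. Strong convexity gives $U\ge\kappa^{-1}\|x'-x\|^2$, and clearly $U\ge D_{f_w}(x',x)$. ∎

### A.4 Proof of Lemma 4

The sets in question form a class of finite VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl 1987), $N$ independent observations meet every member of probability at least $C\log N/N$, with probability at least $1-1/N$. On $B_{100}$, probability is at least a constant times volume. ∎

### A.5 Proof of Lemma 5

Order the observations by $t$. The distribution function of $t$ is Lipschitz, and it maps the $t_j$ to uniform order statistics. Their spacings can be represented as $E_j/(E_0+\dots+E_N)$, with independent standard exponential variables $E_j$. For a suitable constant $\sigma$, w.h.p.

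$$t_{j+1}-t_j\ge\sigma E_j/N\qquad\text{for all }j .$$

Call gap $j$ *long* if $E_j\ge\frac1{10}\log N$, *short* if $E_j\le N^{-2/5}$, and *critical* if $E_j\le\theta N^{-1/2}\log N$. The following hold w.h.p.

- Every $\lceil N^{0.11}\rceil$ consecutive gaps include a long one. The failure probability is at most $N\exp(-N^{0.01})$.
- Every run of at most that many gaps includes at most three short ones. The failure probability is at most $CN(N^{0.11-0.4})^4=CN^{-0.16}$.
- There are at most $2N^{3/5}$ short gaps and at most $2\theta\sqrt N\log N$ critical gaps, by Chebyshev's inequality.

Cut the observations into groups at the long gaps, and use one tilt for each group. A group without a critical gap receives $\beta=0$. Its gaps have length at least $\delta$, so (a) holds within it.

In any other group, at most six pairs are separated by short gaps only. Let $(t,s)$ be the difference of such a pair.

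- If $\|s\|\le|t|$, then (a) holds for every $\|\beta\|\le1/2$.
- Otherwise, the vectors $\beta$ violating (a) lie in a slab of width $3\delta$.

Six such slabs cannot cover a ball of radius $C_0\delta$ when $C_0=C_0(n)$ is large, by comparison of volumes. Choose $\beta$ in that ball outside the slabs.

We now have $|\tau_j-t_j|\le C_0\delta/2=o(N^{-7/5})$. Every gap that is not short therefore survives as a gap of length at least $\sigma N^{-7/5}/2$. This proves (b), and also (a) for all remaining pairs.

Long gaps survive with length at least $3\gamma/4$. Marking those adjacent to a group with a critical gap proves (c). ∎

### A.6 Proof of Lemma 6

At both points, $\nabla g=-e^{-\omega}\nabla f$. Put $d'=\langle\nabla f(x'),x'-x\rangle$. Strict convexity of $f$ gives $d<f(x')-f(x)<d'$. Strict convexity of $g$ gives $e^{-\omega(x')}d'<e^{-\omega(x)}d$. Hence

$$d<f(x')-f(x)<e^{\omega(x')-\omega(x)}d ,$$

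and all the assertions follow. ∎

### A.7 Proof of Lemma 7

The data distribution is a mixture with a uniform component on $B_{100}$. We can therefore couple $Y_N$ with a Poisson process of intensity $cN$ on that ball, so that w.h.p. $Y_N$ contains the process. It suffices to find the pair in the process.

Round $x_0$ and $\nu$ to $(1/N)$-nets of the ball and the sphere, and round each $v_b$ to the lattice $(\eta/J)\mathbb Z^n$. After rounding, $\|v_b-\nu\|\le2\eta$. There are $N^{O(1)}$ choices of $(x_0,\nu,v_1)$ and at most $2^J$ choices of $G$. In lattice units, the increments of $(v_b)$ consist of $n(J-1)$ integers whose absolute values sum to at most $CJ$. So there are at most $e^{C_2J}$ rounded configurations.

Fix one of them, and let $\delta=A\eta/J$ for a constant $A$ chosen below. Take a unit vector $e\perp\nu$, and let $U_\pm$ be the balls in $\nu^\perp$ with centers $\pm e/2$ and radius $1/8$. Consider the pairs $(b,j)$ with $b\in G$, $j\in\mathbb Z$ and

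$$[j\delta,(j+1)\delta]\subseteq[(b+\tfrac13)\ell,(b+\tfrac23)\ell].$$

There are at least $ch/\delta$ of them. For each, define two cells

$$\{x_0+t\nu+s:\ s\in U_\pm,\ j\delta\le\langle v_b,t\nu+s\rangle<(j+1)\delta\}.$$

On these cells $t=j\delta+O(\eta)$, so $(b+\frac14)\ell\le t\le(b+\frac34)\ell$. Consequently all the cells are disjoint. Each lies within distance $0.7$ of $x_0$ and has volume at least $c\delta$.

Since $N\delta\to0$, the two cells of a given pair are both occupied with probability at least $c(N\delta)^2$. These events are independent. The probability that none occurs is at most

$$\exp(-cN^2\delta h)=\exp(-cAN^2\eta h/J)\le\exp(-c'AJ),$$

with $c'$ independent of $A$. Choose $A$ with $c'A>C_2$, and take a union bound over the rounded configurations.

Points in two opposite cells are at least $3/4$ apart and satisfy $|\langle v_b,y-y'\rangle|\le\delta$. Undoing the rounding changes this quantity by $O(\eta/J)$. It changes $\langle\nu,y-x_0\rangle$ and $\langle\nu,y'-x_0\rangle$ by $O(1/N)=o(\ell)$. ∎

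### A.8 Proof of Lemma 8

Assume $I\ge2$, and work in the affine hull of the $z_j$, of dimension $d\le p$. By John's theorem, we may change affine coordinates, transforming the functionals $w_j$ accordingly, so that

$$B_1\subseteq\operatorname{conv}\{z_j\}\subseteq B_d .$$

Each functional varies by at most $A$ on this hull, so $\|w_j\|\le A/2$. The unit vectors $u_j=-w_j/\|w_j\|$ therefore satisfy $\langle u_j,z_j-z_l\rangle\ge2a/A$ for $l\ne j$.

Choose $r_j\ge1$ so that $z'_j=z_j+r_ju_j$ lies on the sphere of radius $d+1$. Then

$$\|z'_j-z'_l\|^2\ge2\langle z_j-z_l,\,r_ju_j-r_lu_l\rangle\ge8a/A .$$

That sphere contains at most $C(A/a)^{(d-1)/2}$ points with this separation. ∎
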